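# Perturbation Analysis of Stochastic Flow Models with Hard Deadlines: Exact Bias and Sharp Exceptional Sets

Claude

*Autonomous unpublished manuscript*

*We study Infinitesimal Perturbation Analysis (IPA), with respect to a buffer size, of the fraction of a finite horizon during which a fluid system violates a piecewise constant deadline. The known unbiasedness theorem treats one queue whose piecewise constant net inflow may not switch near the violation threshold. We remove this restriction. For one queue with arbitrary locally integrable rates, we compute the bias exactly and give a necessary and sufficient condition for the mean of the estimator to integrate to the cost. We also treat tandem lines with piecewise constant rates in which a full upstream section forces a violation. If the offered volume is bounded and the expected number of crossing rates below r is O(min{r,1}^λ), 0 < λ ≤ 1, then the biased buffer sizes form a set of Hausdorff dimension at most 1 − λ. A single queue attains this bound. If instead the rates have bounded conditional densities, the deadlines lie between positive constants, and the number of switches has all exponential moments, then the one-sided IPA derivatives are unbiased at every buffer size.*

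**Keywords:** Stochastic Flow Model, Perturbation Analysis, Hard Deadline, Hausdorff Measure

## 1. Introduction

Infinitesimal Perturbation Analysis (IPA) estimates the derivative of an expected cost by differentiating the cost of one sample path. In Stochastic Flow Models (SFMs) the resulting estimators are simple and do not involve the law of the inputs [6, 18]. Their unbiasedness is normally proved by showing that the sample cost has an integrable Lipschitz constant [16, Lemma A2].

Hard deadlines do not fit this argument well. The cost is the time spent beyond a threshold, so each crossing contributes the reciprocal of a crossing rate, and that rate can be arbitrarily small. Cassandras, Wardi, Panayiotou and Yao [7] derived the IPA estimator for a finite-buffer queue as an application of their framework for Stochastic Hybrid Systems (SHS). Their Theorem 4.1 asserts that it is unbiased under four assumptions:

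- **A1.** The arrival rate, service rate and deadline are piecewise constant.
- **A2.** These three processes never jump simultaneously.
- **A3.** The net inflow after each of its switches is bounded and has a bounded density.
- **A4.** The buffer content at each such switch has a bounded density and is at least a fixed distance from the violation threshold.

Assumption A4 fails when the threshold is crossed with positive probability and a switch can occur at any instant, as with Markov-modulated input. We know of no later result that removes it.

Related work takes other routes. The extension of the framework in [12] assumes transversal crossings. Brémaud and Lasgouttes [4] treat discontinuous functions of the G/G/1 workload, which drains at a fixed speed, so that no small denominators occur. Smoothed perturbation analysis [11], generalized likelihood ratios [15] and boundary corrections [13] handle discontinuous costs through different estimators that use input distributions. See also [10] for deadlines in discrete queues. Interchange of derivative and expectation outside a Lebesgue null set of parameters appears, for neural networks, in [3].

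In this paper we determine what holds without A4.

1. For one queue with arbitrary locally integrable rates, we find the exact bias. This gives a necessary and sufficient condition for the mean IPA derivative to integrate to the cost (Theorem 4.1). The bias formula and a sufficient condition extend to tandem lines with integrable offered volume (Theorem 3.1).
2. For lines with piecewise constant rates and bounded offered volume, in which a full upstream section forces a violation, we bound the Hausdorff measure of the set of biased buffer sizes (Theorem 3.2). For one such queue with constant service and boundedly many switches, bounded densities of the rates make this set zero-dimensional. The criterion is sharp, and the set can still be uncountable (Theorem 4.3).
3. With piecewise constant rates and the same condition on the buffers, a conditional density assumption with a moment bound on the number of switches gives one-sided unbiasedness at *every* buffer size (Theorems 3.3 and 4.2). This covers Markov-modulated inputs with continuously distributed levels, and models whose Lipschitz constant has infinite mean.

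Theorem 4.2 contains the result of [7] when the service rate and deadline are constant and the buffer size exceeds the threshold. For random deadlines, A1–A4 as stated are not sufficient (Example 4.1).

Section 2 develops tools for general SHS. Section 3 applies them to tandem lines. Section 4 treats the single queue and proves sharpness.

## 2. A General Framework for Costs Defined by a Threshold

Let the parameter $\theta$ range over a bounded open interval $\Theta$. All random objects are jointly measurable on a probability space that does not depend on $\theta$. The letter $C$ denotes finite deterministic constants.

For an integrable sample function $\mathcal L$ with mean $J$, we call IPA *unbiased at* $\theta$ if the one-sided derivatives $\mathcal L'_\pm(\theta)$ exist w.p.1, are integrable, and satisfy $J'_\pm(\theta)=E[\mathcal L'_\pm(\theta)]$. If $\mathcal L$ is differentiable at $\theta$ w.p.1, this is the usual definition. We write $\mathcal B$ for the set of $\theta\in\Theta$ at which it fails.

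Let $V(\theta,t)\in\{0,1\}$ indicate that an SHS violates a constraint at time $t$. Our main sample function is

$$D(\theta)=\frac1T\int_0^T V(\theta,t)\,dt,\qquad J(\theta)=E[D(\theta)].$$

We call IPA *exact on* $\Theta$ if $J(b)-J(a)=\int_a^bE[D'(\theta)]\,d\theta$ for all $a<b$ in $\Theta$. Let $\mathcal C(t)$ be the set of discontinuities of $V(\cdot,t)$ in $\Theta$.

**Assumption H0:** *There are piecewise absolutely continuous random functions $c_1,c_2,\dots$ such that, w.p.1, each $\mathcal C(t)$ is a finite subset of $\{c_1(t),c_2(t),\dots\}$. Moreover, $E\int_0^T\#\mathcal C(t)\,dt<\infty$.*

For $\theta=c_e(t)\in\mathcal C(t)$, define

$$\varepsilon(\theta,t)=V(\theta+,t)-V(\theta-,t),\qquad v(\theta,t)=\dot c_e(t).$$

Two absolutely continuous functions have equal derivatives a.e. on the set where they coincide, so $v$ is well defined for a.e. $t$. We call $t$ a *stall time* if $v(\theta,t)=0$ for some $\theta\in\mathcal C(t)$. The expected contribution of stall times is the finite signed measure

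$$\sigma(S)=\frac1T\,E\int_0^T\sum_{\theta\in\mathcal C(t)\cap S}\varepsilon(\theta,t)\,\mathbf 1[v(\theta,t)=0]\,dt .$$

### 2.1. Infinitesimal Perturbation Analysis

At a regular crossing, $1/v$ is the derivative of the event time. Thus (1) below is the usual IPA formula. The pathwise decomposition in the proof is classical for occupation measures [9] and for sections of sets of finite perimeter [8].

**Theorem 2.1:** *Assume H0.*

*(i) W.p.1, for a.e. $\theta$,*

$$D'(\theta)=\frac1T\sum_{u:\ \theta\in\mathcal C(u)}\frac{\varepsilon(\theta,u)}{|v(\theta,u)|}.\tag{1}$$

*(ii) We have $\int_\Theta E|D'(\theta)|\,d\theta<\infty$ and, for $a<b$ in $\Theta$,*

$$J(b-)-J(a+)=\int_a^bE[D'(\theta)]\,d\theta+\sigma((a,b)).\tag{2}$$

*(iii) If the stall times have Lebesgue measure zero w.p.1, then IPA is exact on $\Theta$ and unbiased at a.e. $\theta$. If $V$ is nondecreasing in $\theta$, this condition is also necessary for exactness.*

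**Proof:** Summing the jumps of $V(\cdot,t)$ and integrating in $t$ gives $D(b-)-D(a+)=\mu((a,b))$, where

$$\mu(S)=\frac1T\int_0^T\sum_{\theta\in\mathcal C(t)\cap S}\varepsilon(\theta,t)\,dt .$$

Assign each $\theta\in\mathcal C(t)$ to the least $e$ with $c_e(t)=\theta$.

We use the area formula [14, Ch. 3]: for absolutely continuous $c$ and measurable $f\ge0$,

$$\int f|\dot c|\,dt=\int\sum_{u:\ c(u)=\theta}f(u)\,d\theta .$$

It shows that each $c_e$ maps null sets, and the set $\{\dot c_e=0\}$, to null sets. Hence the part of $\mu$ with $v=0$ is singular. Now take $f=1/|\dot c_e|$ on the times assigned to $e$ at which $\dot c_e\ne0$, $c_e\in S$ and $\varepsilon$ has a given sign, with $f=0$ elsewhere. Summing over $e$ shows that the rest of $\mu$ has the right side of (1) as its density.

The variation of $D$ is at most $(2/T)\int_0^T\#\mathcal C(t)\,dt$. Therefore $D$ is differentiable a.e., and $D'$ equals that density. This proves (i). Since $E[|\mu|(\Theta)]<\infty$, Fubini's theorem gives (ii).

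For fixed $\theta$, we have $\dot c_e=0$ a.e. on $\{c_e=\theta\}$. If the stall times are null, it follows that $\{t:\theta\in\mathcal C(t)\}$ is null. Then $D$ and $J$ are continuous by dominated convergence. As $\sigma=0$, (2) gives exactness. Lebesgue's differentiation theorem and Fubini's theorem give unbiasedness a.e.

Conversely, exactness forces $\sigma=0$. If $V$ is nondecreasing, then $T\sigma(\Theta)$ is the expected measure of the stall times. ■

### 2.2. Unbiasedness

We next bound $\mathcal B$ more finely. A *gauge* is a continuous, strictly increasing function $h$ on $[0,\infty)$ such that $h(0)=0$ and $h(r)/r^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. Its Hausdorff measure is denoted by $\mathcal H^h$. The gauges $h(r)=r^s$, $0<s<1$, determine Hausdorff dimension.

The following result applies to any integrable sample function. Its key estimate is of the kind used for maximal functions with respect to Hausdorff content [1].

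**Theorem 2.2:** *Suppose that, w.p.1, $\mathcal L$ is differentiable outside a countable set and*

$$|\mathcal L(\theta')-\mathcal L(\theta)|\le\sum_eW_e\,|I_e\cap[\theta,\theta']|\qquad(\theta<\theta'),\tag{3}$$

*for countably many random weights $W_e\ge0$ and intervals $I_e$ of positive finite length. If $h$ is a gauge and $E\sum_eW_eh(|I_e|)<\infty$, then $\mathcal H^h(\mathcal B)=0$.*

**Proof:** By (3), every difference quotient of $\mathcal L$ at $\theta$ is bounded in modulus by

$$Q(\theta)=\sum_e\frac{W_e|I_e|}{\max\{|I_e|,\operatorname{dist}(\theta,I_e)\}}.$$

Let $\mathcal B_0$ be the Borel set of those $\theta$ at which $E[Q(\theta)]=\infty$, or at which $\mathcal L$ is nondifferentiable with positive probability. Dominated convergence gives $\mathcal B\subseteq\mathcal B_0$.

Suppose that $\mathcal H^h(\mathcal B_0)>0$. Frostman's lemma [5, Sect. II] then provides a nonzero finite measure $\nu$, carried by $\mathcal B_0$, with $\nu(I)\le h(|I|)$ for all intervals $I$. Splitting dyadically by the distance from $I$, we get

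$$\int\frac{|I|\,\nu(d\theta)}{\max\{|I|,\operatorname{dist}(\theta,I)\}}\le h(3|I|)+\sum_{n\ge0}2^{-n}h(2^{n+3}|I|)\le Ch(|I|),$$

because $\gamma<1$. Hence $\int E[Q]\,d\nu<\infty$. Since $\nu$ has no atoms, Fubini's theorem also shows that, for $\nu$-a.e. $\theta$, $\mathcal L$ is differentiable at $\theta$ w.p.1. Thus $\nu(\mathcal B_0)=0$, a contradiction. ■

The Lipschitz criterion corresponds to a single interval $I_1=\Theta$. Theorem 2.2 permits steep slopes provided that they occur on short intervals. For a prescribed value of $\theta$ we use the following bound.

**Lemma 2.1:** *Let $\varphi_e(\theta,t)=\psi_e(\theta)+R_e(t-t_e)$ be finitely many functions, where $t_e\in[0,T]$ and $\psi_e$ is Lipschitz with constant $k_e>0$. Suppose that, for all but finitely many $t$, each point of $\mathcal C(t)$ is a zero of some $\varphi_e(\cdot,t)$. Then*

$$\frac{|D(\theta')-D(\theta)|}{|\theta'-\theta|}\le\sum_e\frac{2k_e}{\max\{|\psi_e(\theta)|,T|R_e|\}}.\tag{4}$$

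**Proof:** Put $\Delta=|\theta'-\theta|$. If $V(\theta,t)\ne V(\theta',t)$, then $\mathcal C(t)$ meets the closed interval between $\theta$ and $\theta'$. The times at which $\varphi_e(\cdot,t)$ has a zero in that interval have measure at most $\min\{T,k_e\Delta/|R_e|\}$. They therefore contribute at most $k_e/\max\{k_e\Delta,T|R_e|\}$ to the left side of (4).

There are no such times unless $|\psi_e(\theta)|\le k_e\Delta+T|R_e|$. In that case $\max\{k_e\Delta,T|R_e|\}\ge\frac12\max\{|\psi_e(\theta)|,T|R_e|\}$. ■

## 3. A Tandem Line with End-to-End Deadlines

Consider a continuous flow line (cf. [17]) with stations $0,\dots,m$. Buffer $i$, of size $\theta_i>0$, lies between stations $i-1$ and $i$. Station $i$ has a random, nonnegative, locally integrable capacity $\beta_i(t)$, and we put $B_i(t)=\int_0^t\beta_i$. Station 0 is the source: $\beta_0$ is the offered rate, and fluid that is not admitted is lost.

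The cumulative flows $N_i$ are absolutely continuous and satisfy

$$N_i(0)=0,\qquad 0\le\dot N_i\le\beta_i,\qquad x_i:=N_{i-1}-N_i\in[0,\theta_i].$$

Station $i$ is *free* unless it is starved ($i\ge1$ and $x_i=0$) or blocked ($i<m$ and $x_{i+1}=\theta_{i+1}$). We require $\dot N_i=\beta_i$ at a.e. time at which station $i$ is free.

The parameter $\theta\in\Theta=(\theta_-,\theta_+)$, with $\theta_->0$, is one of the buffer sizes, and the other sizes are fixed. Service is first-in-first-out. Fluid entering at time $t$ has a random deadline $d(t)\ge0$, which is piecewise constant with finitely many jumps in $[0,T]$. Neither $d$ nor the capacities depend on $\theta$. Violation of the deadline is described by

$$V(\theta,t)=\mathbf 1[g(\theta,t)>0],\qquad g(\theta,t)=N_0(\theta,t)-N_m(\theta,t+d(t)).$$

We abbreviate $d(t)$ to $d$ and set

$$S_0=0,\quad S_i=\theta_1+\dots+\theta_i,\quad y_i(t)=B_i(t+d)-B_i(t),\quad K=\lfloor B_0(T)/\theta_-\rfloor .$$

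### 3.1. Infinitesimal Perturbation Analysis

We start with a min-plus representation of a familiar type [2], which we prove for the rates allowed here.

A *route to* $(i,t)$ starts at any station at time 0, makes finitely many instantaneous moves, and ends at station $i$ at time $t$. Several moves may occur at the same instant. Staying at station $j$ costs $\beta_j$ per unit time. A move from $j$ to $j'$ costs the toll $(S_j-S_{j'})^+$.

**Lemma 3.1:** *The dynamics have a unique solution, and $N_i(\theta,t)$ is the least cost of a route to $(i,t)$. Moreover,*

$$N_i(\theta,t)=\min_{k=0,1,\dots}\{k\theta+F_{i,k}(t)\},\tag{5}$$

*where the $F_{i,k}$ are nonnegative, absolutely continuous and independent of $\theta$.*

**Proof:** The buffer constraints are equivalent to

$$N_i\le N_j+(S_j-S_i)^+\quad\text{for all }i,j.\tag{6}$$

Define $N_i(t)$ as the infimum of the route costs. Appending a move gives (6). For $s<t$, a route to $(i,s)$ can be prolonged to $t$. A route to $(i,t)$ can be truncated at $s$ by making its remaining moves at that instant. Hence

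$$0\le N_i(t)-N_i(s)\le B_i(t)-B_i(s).\tag{7}$$

If station $i$ is free throughout $[s,t]$, then (6) holds there with a uniform positive margin for all $j\ne i$. By (7), any route to $(i,t)$ whose last move occurs in $[s,t]$ exceeds $N_i(t)$ by at least that margin. All other routes cost at least $N_i(s)+B_i(t)-B_i(s)$. So the second inequality in (7) is an equality, and $N$ is a solution.

Conversely, any solution satisfies (6) and (7), so it is bounded by every route cost. Starting from $(i,t)$, go back to the last time at which the current station was not free, or to time 0 if there is none. At a positive time, pass to the preceding station if the current one is starved, and otherwise to the next station. Then repeat.

Each step holds with equality in (6) or (7), so the accumulated tolls never exceed $N_i(t)$. Each passage to the next station costs at least $\min_j\theta_j$, and at most $m$ passages of the other kind can be consecutive. The procedure therefore reaches time 0 and produces a route of cost $N_i(t)$.

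Finally, a route costs $k\theta$ plus a remainder independent of $\theta$, where $k$ counts the tolls containing $\theta$. Let $F_{i,k}(t)$ be the infimum of these remainders. Prolongation and truncation preserve $k$, so $F_{i,k}$ satisfies (7). ■

Since $N_i(\theta,t)\le B_0(t)$, only the indices $k\le B_0(t)/\theta_-$ matter in (5). Thus $N_i(\cdot,t)$ is concave and piecewise affine, with integer slopes.

If $\theta\in\mathcal C(t)$, then $g(\theta,t)=0$ and $g(\cdot,t)>0$ on an open interval adjacent to $\theta$. We call this interval the *late side*, choosing the right one if both sides qualify. We take it so short that all flows at times $t$ and $t+d$ are affine on it. The following quantities are then constant on the late side:

- the slopes $k$ of $N_0(\cdot,t)$ and $l$ of $N_m(\cdot,t+d)$;
- the largest $i\ge0$ such that buffers $1,\dots,i$ are full at time $t$;
- the smallest $j\le m$ such that buffers $j+1,\dots,m$ are empty at time $t+d$.

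Define

$$\kappa=k-l\ne0,\qquad R=\beta_i(t)-\beta_j(t+d).$$

**Lemma 3.2:** *We have $k,l\le K$ and $\#\mathcal C(t)\le2K+1$. The first part of H0 holds, and $v=-R/\kappa$ for a.e. $t$ and all $\theta\in\mathcal C(t)$. Moreover, $j\ge1$, and $i=j$ implies $S_j\le y_j(t)$ at $\theta$.*

**Proof:** On the late side $N_m(t+d)<N_0(t)\le B_0(T)$, so $k,l\le K$. Also,

$$\theta=c_{kl}(t):=\frac{F_{m,l}(t+d)-F_{0,k}(t)}{k-l},\tag{8}$$

and the functions $c_{kl}$ are piecewise absolutely continuous. Both slopes are nonincreasing in the parameter. Hence at most $2K+1$ pairs $(k,l)$ occur for a given $t$, and each determines one point by (8).

Fix a rational $\theta'\in\Theta$. A buffer content has derivative zero a.e. on the set where the buffer is full or empty. With $i$ and $j$ defined as above at $\theta'$, station $i$ is free at time $t$ and station $j$ is free at time $t+d$. Thus, for a.e. $t$,

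$$\dot N_0(\theta',t)=\beta_i(t),\qquad \dot N_m(\theta',t+d)=\beta_j(t+d).$$

Discard the exceptional times for all rational $\theta'$, as well as the jump times of $d$.

Given $\theta\in\mathcal C(t)$, choose a rational $\theta'$ on its late side. There the minimizers $k$ and $l$ in (5) are unique, so they remain minimizers at nearby times. It follows that $\dot F_{0,k}(t)=\beta_i(t)$ and $\dot F_{m,l}(t+d)=\beta_j(t+d)$. Differentiating (8) gives $v=-R/\kappa$.

On the late side, and by continuity at $\theta$,

$$g=S_i+N_i(t)-N_j(t+d).\tag{9}$$

If $j=0$, then $g=N_0(t)-N_0(t+d)\le0$ on the late side, which is impossible. If $i=j$, then (7) gives $0=g\ge S_j-y_j(t)$ at $\theta$. ■

If $E[B_0(T)]<\infty$, then H0 holds and (1) becomes

$$D'(\theta)=\frac1T\sum_u\frac{\kappa(u)}{|R(u)|}\tag{10}$$

for a.e. $\theta$. The sum is over the times $u$ with $V(\theta+,u)\ne V(\theta-,u)$.

### 3.2. Unbiasedness

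**Assumption H1:** *W.p.1, $S_j>y_j(t)$ for all $j\ge1$, $t\in[0,T]$ and $\theta\in\Theta$.*

Thus station $j$ cannot clear the full buffers $1,\dots,j$ within the deadline. For one queue, H1 says that the violation threshold is below the buffer size.

**Theorem 3.1:** *If $E[B_0(T)]<\infty$, then the bias formula (2) holds. If also H1 holds and, w.p.1, $\beta_i(t)\ne\beta_j(t+d(t))$ for a.e. $t$ whenever $i\ne j$ and $j\ge1$, then IPA is exact on $\Theta$.*

**Proof:** Lemma 3.2 gives H0. Under the additional hypotheses it also shows that the stall times are null. Apply Theorem 2.1. ■

**Assumption H2:** *W.p.1, the capacities are piecewise constant, with finitely many switching times in bounded intervals.*

Cut $[0,T]$ at the jumps of $d$, at the switching times, and wherever $t+d(t)$ is a switching time. We call the resulting open intervals *pieces* and denote their left endpoints by $t_n$.

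A route is *simple* if it moves only at switching times and at its final time, at most once at each. Its *last station* is the one occupied just before the final time. For $t$ in a fixed piece, the simple routes to $(0,t)$ and to $(m,t+d)$ are indexed by fixed finite lists of station sequences. Their costs are affine in $(\theta,t)$.

Subtracting the cost of a simple route to $(m,t+d)$ from that of a simple route to $(0,t)$ gives a function

$$\varphi(\theta,t)=\psi(\theta)+R\,(t-t_n),\qquad R=\beta_i(t)-\beta_j(t+d).$$

Here $i$ and $j$ are the last stations of the routes to $(0,t)$ and $(m,t+d)$, and $\psi$ is affine with an integer slope $\kappa$. Let $\Phi_n$ be the family of these functions for which $\kappa\ne0$, $i\ne j$ and $j\ge1$.

**Lemma 3.3:** *Assume H1 and H2. Then $D$ is affine between finitely many breakpoints. For $t$ in piece $n$, each point of $\mathcal C(t)$ is a zero of a member of $\Phi_n$. This remains true for a subfamily of at most $(m+1)^2(K+1)^2$ members, all with $|\kappa|\le K$.*

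**Proof:** Consider a route on an interval where all capacities are constant. Among the stations it visits, choose one of least capacity. Shift the earlier moves to the start of the interval and the later ones to its end. Then merge simultaneous moves and drop any move at time 0. Since tolls satisfy the triangle inequality, the cost does not increase. So simple routes attain the minimum in Lemma 3.1.

Consequently, on each piece, $\{g>0\}$ is a finite Boolean combination of half-planes in $(\theta,t)$. This proves the first assertion.

For $\theta\in\mathcal C(t)$, choose two simple routes that are optimal on a short late side. Their difference vanishes at $\theta$ and is positive on that side, so $\kappa\ne0$. Optimality and (6) give $N_0(t)=N_i(t)+S_i$ and $N_m(t+d)=N_j(t+d)$. Thus (9) holds for their last stations. As in Lemma 3.2, $j\ge1$, and H1 excludes $i=j$.

Finally, routes with the same target, last station and $\theta$-slope have costs that differ by constants on the piece. We need only keep the cheapest of them, and only slopes in $\{0,\dots,K\}$. ■

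Define the smallest crossing rate on piece $n$ by

$$\rho_n=\min_{i\ne j,\ j\ge1}|\beta_i(t)-\beta_j(t+d)|.$$

**Theorem 3.2:** *Assume H1 and H2, and let $B_0(T)$ be bounded by a constant.*

*(i) If $h$ is a gauge and $E\sum_nh(\rho_n)/\rho_n<\infty$, with $h(0)/0=\infty$, then $\mathcal H^h(\mathcal B)=0$.*

*(ii) If, for some $\lambda\in(0,1]$,*

$$E\,\#\{n:\rho_n\le r\}\le C\min\{r,1\}^\lambda\qquad(r>0),\tag{11}$$

*then $\mathcal B$ has Hausdorff dimension at most $1-\lambda$.*

**Proof:** In (i), all $\rho_n$ are positive w.p.1. Take $\varphi$ in the subfamily of Lemma 3.3. As $t$ runs over $[0,T]$, the zero of $\varphi(\cdot,t)$ moves at constant speed through an interval $I_\varphi$ of length

$$|I_\varphi|=T|R|/|\kappa|\ge T\rho_n/K.$$

The fraction of time it spends in $[\theta,\theta']$ is $|I_\varphi\cap[\theta,\theta']|/|I_\varphi|$. Hence $D$ satisfies (3) with $W_\varphi=1/|I_\varphi|$.

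Since $K$ is bounded, $h$ increases and $h(r)/r$ decreases,

$$\sum_\varphi W_\varphi h(|I_\varphi|)\le C\sum_nh(\rho_n)/\rho_n .$$

Theorem 2.2 proves (i). For (ii), take $h(r)=r^s$ with $1-\lambda<s<1$. By (11),

$$E\sum_n\rho_n^{s-1}\le C+C\sum_{k\ge0}2^{k(1-s-\lambda)}<\infty .$$

Apply (i) and let $s\downarrow1-\lambda$. ■

Theorem 3.2 permits arbitrary dependence among the inputs. We now give a condition under which $\mathcal B$ is empty. The *levels* of a station are the values of its capacity between its own consecutive switching times.

**Assumption H3:** *There are constants $0<d_0\le d_1$ such that $d_0\le d(t)\le d_1$. There is a $\sigma$-field $\mathcal G$ that determines $d$ and the switching times of every station. Conditionally on $\mathcal G$ and all other levels used in $[0,T+d_1]$, each such level has a density bounded by a fixed constant. The number $M$ of these levels plus the jumps of $d$ satisfies $E[z^M]<\infty$ for all $z>1$.*

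For example, the switching times and deadlines may be driven by a finite-state Markov chain, with the levels drawn independently from bounded densities that depend on its state.

**Theorem 3.3:** *Under H1–H3, IPA is unbiased at every $\theta\in\Theta$. Moreover, $E|D'_\pm(\theta)|^p<\infty$ for $1\le p<2$.*

**Proof:** Fix $\theta$ and $p$. Let $Q$ be the right side of (4) for the full families $\Phi_n$. Their index sets are determined by $\mathcal G$. Together they have at most $(M+1)^2(m+1)^{2M}$ members, each with $|\kappa|\le M$.

Consider one member. Since $i\ne j$, we can number the levels $Y_q$ so that

$$R=Y_1-Y_2,\qquad \psi(\theta)=g_0+\sum_qw_qY_q .$$

Here $g_0$ is the difference of the tolls, and $w_q$ is the difference of the times that the two routes spend on level $q$. These coefficients are determined by $\mathcal G$, and $|w_q|\le T+d_1$. The routes have durations $t_n$ and $t_n+d$, so

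$$\sum_qw_q=-d .$$

This identity prevents $\psi(\theta)$ from being a multiple of $R$. Indeed,

$$G:=\psi(\theta)-w_1R=g_0+(w_1+w_2)Y_2+\sum_{q\ge3}w_qY_q$$

does not involve $Y_1$, and some level has a coefficient in $G$ of modulus at least $d_0/M$. Also,

$$\max\{|\psi(\theta)|,T|R|\}^{-p}\le C\,|G|^{-p/2}|R|^{-p/2}.$$

A variable $Y$ with density at most $\bar f$ satisfies $E|Y-z|^{-p/2}\le1+2\bar f/(1-p/2)$ for every $z$. Apply this first to $Y_1$, given $\mathcal G$ and the other levels. Then apply it in the same way to the level with the largest coefficient in $G$. We obtain

$$E\big[\max\{|\psi(\theta)|,T|R|\}^{-p}\,\big|\,\mathcal G\big]\le C\,E\big[|G|^{-p/2}\,\big|\,\mathcal G\big]\le CM^{p/2}.\tag{12}$$

Minkowski's inequality, applied conditionally on $\mathcal G$, now gives

$$E[Q^p]\le C\,E\Big[\big((M+1)^2(m+1)^{2M}M^{3/2}\big)^p\Big]<\infty .$$

In particular, $D$ is continuous at $\theta$ w.p.1. Being piecewise affine, it then has one-sided derivatives there. Both assertions follow from (4) and dominated convergence. ■

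## 4. A Single Queue with Hard Deadlines

Take $m=1$ and write $\alpha=\beta_0$, $\beta=\beta_1$, $x=x_1$ and $y=y_1$. If $x(\theta,t)>y(t)$, then $g>0$ by (7). If $g>0$, then the buffer is nonempty throughout $[t,t+d]$, so $g=x-y$. Therefore

$$D(\theta)=\frac1T\int_0^T\mathbf 1[x(\theta,t)>y(t)]\,dt,$$

which is the hard-deadline cost of [7].

### 4.1. Infinitesimal Perturbation Analysis

Both $x(\theta,t)$ and $\theta-x(\theta,t)$ are nondecreasing in $\theta$ (cf. [6]). To see this, let $\theta<\theta'$. Whenever $x(\theta,\cdot)>x(\theta',\cdot)$, the first buffer is not empty and the second is not full. Then $\dot x(\theta,\cdot)\le\alpha-\beta\le\dot x(\theta',\cdot)$, so the difference cannot become positive. The same argument applies to the free space, with "empty" and "full" interchanged.

Define the critical buffer size

$$c(t)=\sup\{\theta>0:x(\theta,t)\le y(t)\}\in[y(t),\infty],$$

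with $\sup\emptyset=0$, and put

$$R(t)=\begin{cases}\alpha(t)-\beta(t+d(t)),&c(t)>y(t),\\ \beta(t)-\beta(t+d(t)),&c(t)=y(t).\end{cases}$$

Then $V(\theta,t)=\mathbf 1[\theta>c(t)]$. In particular, $\#\mathcal C(t)\le1$, so H0 holds without a moment assumption.

When $c(t)\in\Theta$, the slope $\kappa$ is a nonzero integer in $[0,1]$, hence $\kappa=1$. On the late side we thus have $x(\theta,t)=\theta-c(t)+y(t)$, so the buffer is full there exactly when $c(t)=y(t)$. It follows that $R(t)$ is the rate in Lemma 3.2. By (1), w.p.1 and for a.e. $\theta$,

$$D'(\theta)=\frac1T\sum_{u:\ c(u)=\theta}\frac1{|R(u)|}.\tag{13}$$

The terms with $c(u)>y(u)$ are the crossing terms of [7, Lemma 4.3], normalized by $T$. The others arise when a moving threshold crosses a full buffer.

### 4.2. Unbiasedness

**Theorem 4.1:** *Let $\alpha$ and $\beta$ be arbitrary nonnegative, locally integrable random processes, and let $d$ be piecewise constant. For $a<b$ in $\Theta$,*

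$$J(b-)-J(a+)-\int_a^bE[D'(\theta)]\,d\theta=\frac1T\int_0^TP\big(a<c(t)<b,\ R(t)=0\big)\,dt.\tag{14}$$

*IPA is exact on $\Theta$ if and only if $P(c(t)\in\Theta,\ R(t)=0)=0$ for a.e. $t\in[0,T]$.*

**Proof:** We have shown that H0 holds, that $V$ is nondecreasing in $\theta$, and that $v=-R$. Apply Theorem 2.1. ■

Formula (14) can also be used to correct the estimator. Let $\beta>0$ be constant, with $\alpha(t)\ne\beta$ for a.e. $t$ w.p.1. Let $d$ be independent of $\alpha$, with each $d(t)$ having density $f$.

The buffer is full at time $t$ exactly when $\theta\le\theta^*(t)$, for some $\theta^*(t)$ determined by $\alpha$. Up to a null set, the event in (14) is $\{a<\beta d(t)<b,\ \beta d(t)<\theta^*(t)\}$. Hence, for a.e. $\theta$,

$$J'(\theta)=E\left[D'(\theta)+\frac{f(\theta/\beta)}{\beta T}\int_0^T\mathbf 1[x(\theta,t)=\theta]\,dt\right].\tag{15}$$

The added term has the form of a smoothed perturbation analysis correction [11].

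We turn to prescribed values of $\theta$. On piece $n$, put

$$\xi_n=x(\theta,t_n)-y(t_n+),\qquad R_n=\alpha(t)-\beta(t+d).$$

**Theorem 4.2:** *Assume H1 and H2.*

*(i) IPA is unbiased at any $\theta\in\Theta$ for which*

$$E\sum_n\frac1{\max\{|\xi_n|,T|R_n|\}}<\infty .\tag{16}$$

*(ii) Let $\beta$ be a positive constant, let $\alpha$ be bounded by a constant, and let H3 hold for the levels of $\alpha$. Then IPA is unbiased at every $\theta\in\Theta$, and $E|D'_\pm(\theta)|^p<\infty$ for $1\le p<2$.*

**Proof:** (i) Let $t$ lie in piece $n$, with $c(t)\in\Theta$. For $\theta'$ slightly above $c(t)$, H1 gives $0<x(\theta',t)<\theta'$. The rates are constant on the piece, so this content has moved at rate $\alpha-\beta$ since $t_n$. As $\dot y=\beta(t+d)-\beta(t)$,

$$x(\theta',t)-y(t)=x(\theta',t_n)-y(t_n+)+R_n(t-t_n).$$

Letting $\theta'\downarrow c(t)$ shows that Lemma 2.1 applies with $\psi_n=x(\cdot,t_n)-y(t_n+)$ and $k_n=1$. Since $D$ is piecewise affine, (4), (16) and dominated convergence prove the claim.

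(ii) Follow the proof of Theorem 3.3, with $Y_q$ now denoting the levels of $\alpha-\beta$. They satisfy $|Y_q|\le\bar Y$ for a constant $\bar Y$. Necessarily $(i,j)=(0,1)$, so

$$R=Y_1,\qquad G=\psi(\theta)-w_1R=\kappa\theta-\beta d+\sum_{q\ge2}w_qY_q .$$

By H1, $\beta d\le\theta_-$. Since $\kappa$ is a nonzero integer, $|\kappa\theta-\beta d|\ge\eta:=\theta-\theta_->0$.

If all coefficients of levels in $G$ have modulus at most $\eta/(2\bar YM)$, then $|G|\ge\eta/2$. Otherwise, we integrate over a level with a larger coefficient. In both cases (12) holds, and the rest of the proof is unchanged. ■

Suppose that $\beta$ and $d$ are positive constants, $\theta>\beta d$, and the number of switches has finite mean. The distance requirement in A4 then bounds every $|\xi_n|$ below, so (16) holds. This recovers Theorem 4.1 of [7] in that setting, without either of its density assumptions.

Suppose instead that H1 and H2 hold, $\beta$ is constant, and $\alpha$ and $d$ have boundedly many switches. If every level of $\alpha-\beta$ satisfies A3, then (11) holds with $\lambda=1$. Deleting A4 therefore costs at most a set of buffer sizes of dimension zero.

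### 4.3. Examples and Sharpness

**Example 4.1:** Let $\beta=1$, $T=3$ and $\Theta=(1,2)$. The net inflow is $U_0$ on $[0,1)$ and $U_1$ afterwards, and $d$ is constant in time. Take $U_0$, $U_1$ and $d$ independent and uniform on $[\frac14,\frac12]$, $[2,3]$ and $[1,2]$, respectively.

The content at the only switch is $U_0$, which is at least $\frac12$ from $y=d$. Thus A1–A4 hold. However,

$$D(\theta)=\tfrac13\,\mathbf 1[\theta>d]\,\big(2-(d-U_0)/U_1\big).$$

For each $\theta\in\Theta$ we have $D'(\theta)=0$ w.p.1, whereas $J'(\theta)\ge\frac38$. The automaton of [7] presupposes that a full buffer violates the deadline, but A1–A4 do not imply this. The missing term is the one in (15).

The last result shows that Theorem 3.2 and the moment range in Theorem 4.2 cannot be improved.

**Theorem 4.3:** *Each of the following occurs for a single queue that satisfies H1 and H2, has constant $\beta$ and $d$, and has a bounded arrival rate with two switches.*

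*(i) Given any gauge $h$ and any law on $(0,1]$ with $E[h(\rho)/\rho]=\infty$, one $\rho_n$ has this law, the others are at least 1, and $\mathcal H^h(\mathcal B)>0$.*

*(ii) Given $\lambda\in(0,1)$, condition (11) holds. On a set of dimension $1-\lambda$, the derivative $J'(\theta)$ exists, $D'(\theta)$ exists w.p.1, and $J'(\theta)-E[D'(\theta)]=\frac16$.*

*(iii) Assumptions A1–A3 hold, (11) holds with $\lambda=1$, and the bias in (ii) occurs on an uncountable set.*

*(iv) The hypotheses of Theorem 4.2(ii) hold, but $E[D'_+(\theta)^2]=\infty$ for every $\theta\in\Theta$. The Lipschitz constant of $D$ on every open subinterval has infinite mean.*

**Proof:** Let $\beta=2$, $d=\frac12$, $T=6$ and $\Theta=(2,3)$, so that $y=1$. Take random variables $z\in[0,1]$, $\rho\in(0,1]$ and $U_0,U_1\in[1,2]$, and put $\tau=5-(1+z)/U_1\ge3$. Let the net inflow be $U_0$ on $[0,\tau)$, then $-U_1$ on $[\tau,5)$, and $-\rho$ afterwards.

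The buffer is full at time $\tau$ and contains $\theta-1-z$ at time 5. With $s=\theta-2$, adding the violation times in the three intervals gives

$$6D(\theta)=\tau-\frac1{U_0}+\frac{1+\min\{s,z\}}{U_1}+\Lambda(s),\qquad \Lambda(s)=\frac{|[z,z+\rho]\cap[0,s]|}{\rho}.\tag{17}$$

In (i)–(iii), take $U_0$ and $U_1$ uniform, and independent of each other and of $(z,\rho)$.

(i) Normalize $h(1)=1$ and define $r_n$ by $h(r_n)=2^{-n}$. Then $r_{n+1}\le2^{-1/\gamma}r_n<r_n/2$. Let $\Gamma\subset[0,1]$ be the symmetric Cantor set whose $n$th generation consists of $2^n$ intervals of length $r_n$.

An interval $I$ with $r_{n+1}\le|I|<r_n$ meets at most two intervals of generation $n$. The natural probability measure on $\Gamma$ therefore gives it mass at most $4h(|I|)$. Hence $\mathcal H^h(\Gamma)>0$.

Draw $\rho$ from the prescribed law, and let $n$ be least with $r_n\le\rho$. Choose $z$ uniformly among the left endpoints of generation $n$. Let $s\in\Gamma$ not be an endpoint of any construction interval. Given $\rho$, it lies in $[z,z+\rho)$ with probability at least $2^{-n}\ge h(\rho)/2$. Consequently,

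$$6E[D'_+(\theta)]\ge E[\Lambda'_+(s)]\ge\tfrac12E[h(\rho)/\rho]=\infty .$$

So $\mathcal B$ contains all but countably many points of $2+\Gamma$.

(ii) Let $\Gamma\subset[0,1]$ be a closed null set. Choose one of its gaps $(z,z+\rho)$ with probability equal to its length. Then $E[\Lambda(s)]=s$ on $[0,1]$.

If $s\in\Gamma\cap(0,1)$ is not an endpoint of a gap, then $\Lambda'(s)=0$ and $s\ne z$ on every sample path. The other terms in (17) are then differentiable at $s$ and 1-Lipschitz, so their derivatives commute with expectation. The bias at $\theta=2+s$ is therefore exactly $\frac16$.

Take for $\Gamma$ the symmetric Cantor set of ratio $q=2^{-1/(1-\lambda)}$, which has dimension $1-\lambda$. It has $2^n$ gaps of length $(1-2q)q^n$ for each $n\ge0$. The gaps of generation at least $n$ have total length $(2q)^n=q^{\lambda n}$. Thus $P(\rho\le r)\le(r/(1-2q))^\lambda$, which gives (11).

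(iii) Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. Let the $n$th gap have left endpoint $\sum_{k:\,q_k<q_n}2^{-k}$ and length $2^{-n}$. These open intervals are disjoint and have total length 1. Their complement $\Gamma$ in $[0,1]$ contains the distinct points $\sum_{k:\,q_k<u}2^{-k}$ for all irrational $u\in(0,1)$, so it is uncountable.

Split each gap at a uniform point of its middle third. Choose one of the resulting intervals $(z,z+\rho)$ with probability equal to its length. The bias calculation in (ii) is unchanged.

The $n$th gap contributes $6\cdot2^nr\le4$ to the density of $\rho$ at $r\in[2^{-n}/3,\,2^{1-n}/3]$, and nothing elsewhere. These ranges have disjoint interiors, so the density is at most 4 a.e. This gives A3, and (11) with $\lambda=1$.

(iv) Take $z$, $\rho$ and $U_0$ independent and uniform, and set $U_1=1+z$. The switching times are then 4 and 5, and the three levels are independent and uniform. Hence Theorem 4.2(ii) applies. On the other hand, by (17),

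$$36E[D'_+(\theta)^2]\ge E[\Lambda'_+(s)^2]=\int_0^1\frac{\min\{r,s\}}{r^2}\,dr=\infty .$$

On any open subinterval of $\Theta$ containing $2+z$, the Lipschitz constant of $D$ is at least $1/(6\rho)$. The last assertion follows from the independence of $z$ and $\rho$. ■

## 5. Conclusions

Two mechanisms can bias IPA for hard deadlines. The first is a critical buffer size that stalls for a positive amount of time. Its contribution is given exactly by (2), and for one queue its absence is equivalent to exactness.

The second is an accumulation of slow crossings near a particular buffer size. Under the hypotheses of Theorem 3.2(ii), it affects a set of dimension at most $1-\lambda$, and this bound is attained. Under H1–H3 it affects no buffer size.

These results concern finite horizons and one buffer size at a time. In a line, stalls of opposite signs might cancel, so we have proved the condition of Theorem 3.1 only to be sufficient. Steady-state costs and networks with losses at intermediate stations are not treated.
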